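# Strong bi-metric regularity in affine optimal control problems with general convex control sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether strong bi-metric regularity of the optimality map of an affine optimal control problem can be expected for a general convex compact control set $U\subset\mathbb R^m$. For smooth data it cannot: if $m\ge3$, then for most $U$, in the sense of Baire, no problem with $C^2$ data has this property at any extremal. A Hölder continuous term $\langle\omega(t),u\rangle$ in the running cost changes the answer. For every $U$, every problem with $C^2$ data and dynamics of linear growth, and every $\beta\in(0,1)$, a prevalent $\omega\in C^\beta$ gives finitely many extremals and strong bi-metric regularity at each of them. If $m\geq 2$ and $\beta<1/(m-1)$, a prevalent $\omega$ does so for all control sets and all such data at once, for almost every initial state. If $\beta>1/(m-1)$, no $\omega\in C^\beta$ does. As an application, we obtain error estimates for the Euler discretization of the regular problems.

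## 1. Introduction

Many error estimates in optimal control rest on Lipschitz stability of the Pontryagin system. For problems that are affine in the control, a suitable form of this stability is *strong bi-metric regularity* (Sbi-MR). It was introduced in [19] and developed in [17, 18, 6]; see also the survey [12]. We study it for the problem

$$\min\int_0^T\big[w(t,x(t))+\langle s(t,x(t))+\omega(t),u(t)\rangle\big]\,dt \tag{1.1}$$

subject to

$$\dot x(t)=a(t,x(t))+B(t,x(t))u(t),\qquad x(0)=x^0, \tag{1.2}$$

$$u(t)\in U,\qquad t\in[0,T]. \tag{1.3}$$

Here $x(t)\in\mathbb R^n$, the set $U\subset\mathbb R^m$ is convex and compact, and $\mathcal U$ denotes the set of measurable controls with values in $U$. We call the continuous function $\omega:[0,T]\to\mathbb R^m$ the *tilt*. It may be thought of as a given price path.

The Pontryagin principle is an inclusion $0\in F(y)$ for the triple $y=(x,p,u)$ of state, co-state and control. The *optimality map* $F$ is defined in Section 2. It acts from a metric space $Y$ to a normed space $Z$, which has a subspace $\tilde Z$ with a stronger norm $\|\cdot\|_\sim$.

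**Definition 1.1.** Let $0\in F(\hat y)$. The map $F$ is *Sbi-MR at $\hat y$* (for zero, with disturbance space $\tilde Z$) if there are $\kappa,\alpha,b>0$ with the following properties.

(i) For every $z\in\tilde Z$ with $\|z\|_\sim\le b$, the inclusion $z\in F(y)$ has exactly one solution $y(z)$ within distance $\alpha$ of $\hat y$.

(ii) For any two such disturbances, $d_Y(y(z),y(z'))\le\kappa\|z-z'\|_Z$.

Domínguez Corella, Quincampoix and Veliov [6, Theorem 2.1] prove Sbi-MR for $\omega=0$ under a growth condition and a symmetry condition. Their theorem allows any convex compact $U$, and they verify the growth condition in a polyhedral setting. We ask what happens for a general convex set. The answer depends on the regularity of the tilt in time. For $m\ge3$ and $C^2$ data with dynamics of linear growth, there are three regimes.

- *Lipschitz tilts, including $\omega=0$.* For most $U$, Sbi-MR fails at every extremal of every problem. For these sets no sufficient condition for Sbi-MR, including that of [6], can be fulfilled.
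- *Tilts in $C^\beta$ with $1/(m-1)<\beta<1$.* For each $U$ and each problem, a prevalent tilt gives Sbi-MR at all extremals. Yet for each tilt, most $U$ give Sbi-MR at no extremal of any problem.
- *Tilts in $C^\beta$ with $\beta<1/(m-1)$.* A prevalent tilt gives Sbi-MR at all extremals for all $U$ and all data, for almost every initial state.

The positive statements need neither a second order condition nor the symmetry condition. We leave open whether one tilt can serve all $U$ when $\beta=1/(m-1)$.

For arbitrary convex compact $U$, Domínguez Corella and Wachsmuth [7] show that a generic bounded tilt produces a bang-bang strict global minimizer, which is qualitatively stable. Our positive result is a Lipschitz estimate at all extremals. It is a form of regularization by noise [4, 2], and the use of fractional Brownian motion to prove prevalence is taken from [9]. For Hurst index above $1/2$, the theory in [2, 9] requires a continuous drift, whereas the Pontryagin feedback is discontinuous. Uniqueness for the sign drift in this range is the subject of [20].

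Our key estimate, Proposition 4.3, is modelled on the theorem of Bass and Burdzy [1] that scalar Brownian local time is bounded uniformly over a bounded family of Lipschitz curves. In our setting the path may have no local time, and the feedback may jump on a dense set. We use instead a comparison of scales that holds for the Laplacian of any convex function. The negative result uses the Minkowski problem, in the way Krylov [14] used the Monge–Ampère equation to estimate occupation measures.

Section 2 states the results, and Sections 3 and 4 prove them. Section 5 discusses special cases, and Section 6 treats the Euler discretization.

## 2. Failure and prevalence of strong bi-metric regularity

We write $\|\cdot\|_k$ for the norm of $L^k(0,T)$ and $\|x\|_{1,k}=\|x\|_k+\|\dot x\|_k$. Closed balls in $\mathbb R^m$ are denoted by $\mathbf B(\sigma;r)$, and $\mathbb S$ is the unit sphere. For $0<\beta<1$, $C^\beta$ is the Banach space of $\beta$-Hölder functions $[0,T]\to\mathbb R^m$. The letters $C,c$ denote positive constants that may change from line to line.

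Let $\mathcal K$ be the complete metric space of nonempty convex compact subsets of $\mathbb R^m$, with the Hausdorff distance. A property holds for *most* $U$ if it holds on a dense $G_\delta$ subset of $\mathcal K$. A subset of $C^\beta$ is *prevalent* [11] if it contains a Borel set all of whose translates have full measure for one compactly supported probability measure.

*Assumption (A1).* The set $U$ belongs to $\mathcal K$. The functions $a,B,w,s$ are of class $C^2$ on $[0,T]\times\mathbb R^n$, and $|a(t,x)|+|B(t,x)|\le C(1+|x|)$.

Put $\lambda=(x,p)$ and

$$f=a+Bu,\qquad g=w+\langle s,u\rangle,\qquad H(t,\lambda,u)=g+\langle p,f\rangle,\qquad \Sigma(t,\lambda)=\nabla_uH=B^\top p+s.$$

For $u\in\mathcal U$, let $\lambda_u=(x_u,p_u)$ solve (1.2) and $\dot p=-\nabla_xH$, $p(T)=0$. By (A1), the functions $x_u,\dot x_u,p_u,\dot p_u$ are bounded by a number $M$ independent of $u$. Fix any $\bar M>M$.

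The spaces are those of [6]. The space $Y$ consists of all $y=(x,p,u)$ such that $u\in\mathcal U$, $x(0)=x^0$, $p(T)=0$, and $x,p$ are Lipschitz functions bounded by $\bar M$ together with their derivatives. Further, $Z=(L^\infty)^3$ and $\tilde Z=L^\infty\times L^\infty\times W^{1,\infty}$. For $z=(\xi,\pi,\rho)$ the norms are

$$\|y\|=\|x\|_{1,1}+\|p\|_{1,1}+\|u\|_1,$$

$$\|z\|_Z=\|\xi\|_1+\|\pi\|_1+\|\rho\|_\infty,\qquad \|z\|_\sim=\|\xi\|_\infty+\|\pi\|_\infty+\|\rho\|_{1,\infty}.$$

The optimality map is

$$F(y)=\big(-\dot x+f,\ \ \dot p+\nabla_xH,\ \ \omega+\Sigma(\cdot,\lambda)+N_{\mathcal U}(u)\big),$$

where $N_{\mathcal U}(u)$ is the set of bounded measurable selections of the normal cone $N_U(u(\cdot))$. An *extremal* is a solution of $0\in F(y)$. Extremals exist, because the problem has an optimal solution.

We call the problem *regular* if it has finitely many extremals, $F$ is Sbi-MR at each of them, and

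$$\operatorname{dist}(y,F^{-1}(0))\le C\|z\|_Z\qquad\text{for all }y\in Y,\ z\in F(y). \tag{2.1}$$

**Theorem 2.1.** *Let $m\ge3$, $1/(m-1)<\beta<1$ and $\omega_0\in C^\beta$ (for instance, $\omega_0=0$). Then most $U\in\mathcal K$ have the following property. For all $n$ and $x^0$, all data satisfying (A1), and all $\omega\in\omega_0+W^{1,\infty}$, the map $F$ is Sbi-MR at no extremal.*

**Theorem 2.2.** *Let $0<\beta<1$.*

*(a) Fix $x^0$ and $U,a,B,w,s$ satisfying (A1). Then the problem is regular for a prevalent set of $\omega\in C^\beta$.*

*(b) Let $m\ge2$ and $\beta<1/(m-1)$. Then a prevalent set of $\omega\in C^\beta$ has the following property. For all $n$ and all $U,a,B,w,s$ satisfying (A1), the problem is regular for every $x^0$ outside a closed Lebesgue null set, which may depend on $\omega$ and the data.*

*The conclusion of (a) also holds for almost every path $\omega$ of an $m$-dimensional fractional Brownian motion with any Hurst index $\gamma\in(0,1)$. The conclusion of (b) holds for almost every path if $\gamma<1/(m-1)$.*

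Both proofs use the convex function $\psi(\sigma)=\psi^U(\sigma)=\max_{u\in U}\langle-\sigma,u\rangle$, for which

$$0\in\sigma+N_U(u)\iff -u\in\partial\psi(\sigma). \tag{2.2}$$

For a kernel $\chi$ on $\mathbb R^m$ we write $\chi_r=r^{-m}\chi(\cdot/r)$. Let $\eta$ be the standard mollifier, equal to $c\exp(-1/(1-|\sigma|^2))$ in the open unit ball, and put $\psi_r:=\psi*\eta_r$. The Hessian $D^2\psi_r$ is positive semidefinite, so its norm is at most $\Delta\psi_r$.

## 3. Proof of Theorem 2.1

**Step 1.** We first derive a necessary condition for Sbi-MR that involves only $U$ and the switching function $\hat\sigma=\omega+\Sigma(\cdot,\hat\lambda)$.

**Lemma 3.1.** *Let (A1) hold, let $U$ be a strictly convex body, and let $F$ be Sbi-MR at $\hat y$. Then there are $\varepsilon,K>0$ and a nondegenerate compact interval $I$ on which $\hat\sigma$ does not vanish, such that*

$$\int_I\Delta\psi_r(\hat\sigma+\phi)\,dt\le K\qquad\text{whenever }0<r\le\varepsilon,\ \|\phi\|_{1,\infty}\le\varepsilon. \tag{3.1}$$

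*Proof.* Put $y_u=(\lambda_u,u)$, $\sigma_u=\omega+\Sigma(\cdot,\lambda_u)$ and $\|v\|_*=\max_t|\int_0^tv|$. Gronwall's inequality gives

$$\|y_u-y_{u'}\|+\|\sigma_u-\sigma_{u'}\|_{1,\infty}\le C\|u-u'\|_\infty,\qquad \|\sigma_u-\sigma_{u'}\|_\infty\le C\|u-u'\|_*.$$

For the second estimate, one first integrates by parts the terms $B(t,x_u)(u-u')$ and $\Sigma_x(t,\lambda_u)^\top(u-u')$, whose coefficients are uniformly Lipschitz in $t$.

Call a pair $(\sigma,u)$ admissible if $0\in\sigma+N_{\mathcal U}(u)$ and $\|\sigma-\hat\sigma\|_{1,\infty}+\|u-\hat u\|_\infty\le\varepsilon_0$. For such a pair, $(0,0,\sigma_u-\sigma)\in F(y_u)$. If $\varepsilon_0$ is small, Sbi-MR therefore gives, for any two admissible pairs,

$$\|u-u'\|_1\le C_1\big(\|\sigma-\sigma'\|_\infty+\|u-u'\|_*\big). \tag{3.2}$$

This excludes $\hat\sigma\equiv0$. Indeed, in that case take $\sigma=\sigma'=0$ and the controls $(1-\tau)\hat u+\tau v^\pm$. Here $\tau>0$ is small, and $v^\pm$ alternate rapidly, in opposite phases, between two points of $U$. The left side of (3.2) is then fixed, while the right side is arbitrarily small.

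Choose a nondegenerate compact interval $I'\subset(0,T)$ on which $\hat\sigma\ne0$, and another one, $I$, in its interior. By strict convexity, $\nabla\psi$ exists and is continuous away from the origin. Hence there is $\varepsilon_1>0$ with the following property. If $\sigma-\hat\sigma$ is supported in $I'$ and $\|\sigma-\hat\sigma\|_{1,\infty}\le\varepsilon_1$, then $\sigma\neq 0$ on $I'$, and $\sigma$ forms an admissible pair with the control equal to $-\nabla\psi(\sigma)$ on $I'$ and to $\hat u$ elsewhere. We may assume $\varepsilon_1<\min_{I'}|\hat\sigma|$.

Let $\vartheta$ be a Lipschitz cutoff supported in $I'$ and equal to $1$ on $I$. Choose $\varepsilon$ so that $\|\phi\|_{1,\infty}\le2\varepsilon$ implies $\|\vartheta\phi\|_{1,\infty}\le\varepsilon_1/2$. For such $\phi$, for $e\in\mathbb S$ and for $0<\tau\le\varepsilon_1/4$, put

$$\sigma=\hat\sigma+\vartheta\phi,\qquad v=\big[\nabla\psi(\sigma+\tau e)-\nabla\psi(\sigma-\tau e)\big]\mathbf 1_I.$$

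Fix an integer $N\ge16C_1^2$. Split $I$ into consecutive intervals $I_1,\dots,I_N$ with $\int_{I_j}|v|=\|v\|_1/N$. Choose signs $\varsigma_j$ successively so that $\varsigma_j\int_{I_j}v$ has nonpositive scalar product with $\sum_{i<j}\varsigma_i\int_{I_i}v$. All these partial sums then have norm at most $\|v\|_1/\sqrt N$. Thus the corresponding step function $\varsigma$ satisfies $\|\varsigma v\|_*\le2\|v\|_1/\sqrt N$.

Define

$$\varphi(t)=\varsigma_j\min\{\tau,\ \tfrac{\varepsilon_1}4\operatorname{dist}(t,\partial I_j)\}\quad\text{on }I_j,\qquad \varphi=0\quad\text{outside }I.$$

Then $\|\varphi\|_{1,\infty}\le\varepsilon_1/2$. The controls $u^\pm$ associated with $\sigma\pm\varphi e$ satisfy $u^--u^+=\varsigma v$ outside a set of measure at most $8N\tau/\varepsilon_1$. So (3.2) gives

$$\|v\|_1\le 2C_1N^{-1/2}\|v\|_1+C\tau,$$

and hence $\|v\|_1\le2C\tau$, with $C$ independent of $\phi,e,\tau$.

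Now let $\|\phi\|_{1,\infty}\le\varepsilon$ and $r\le\varepsilon$. Apply this bound to the translates of $\phi$ by vectors in $\mathbf B(0;r)$, and average with the weight $\eta_r$. Dividing by $2\tau$ and letting $\tau\to0$ yields $\int_I|D^2\psi_r(\hat\sigma+\phi)e|\,dt\le C$. Summation over the coordinate vectors gives (3.1). ∎

**Step 2.** Next we construct bodies of bounded size with a large radius of curvature on a prescribed null set of normals.

**Lemma 3.2.** *Let $E\subset\mathbb S$ be a compact set of surface measure zero, and let $N\ge1$. There is $V\in\mathcal K$, contained in a ball $\mathbf B(0;C_m)$ with $C_m$ depending only on $m$, such that $\psi^V$ is smooth away from the origin and $\Delta\psi^V\ge N$ on $E$.*

*Proof.* Choose an even smooth function $\varrho\ge1$ on $\mathbb S$ with $\varrho\ge N^{m-1}$ on $E$ and $\int\varrho\le2|\mathbb S|$.

We use the solution of the smooth Minkowski problem [3]. If $\varrho$ is smooth and positive and $\int_{\mathbb S}e\,\varrho(e)\,de=0$, there is a convex body $V$ whose support function $h_V$ is smooth away from the origin and whose principal radii of curvature at the normal $e$ have product $\varrho(e)$. The integral condition holds because $\varrho$ is even. Translate $V$ so that $0\in V$.

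The surface area of $V$ is $\int\varrho$. For $v\in V$, the isoperimetric inequality gives

$$c|v|=\int_{\mathbb S}\langle v,e\rangle_+\,de\le\int_{\mathbb S}h_V\varrho=m\operatorname{vol}V\le C\Big(\int_{\mathbb S}\varrho\Big)^{m/(m-1)}.$$

This bounds $V$. On $\mathbb S$, the Laplacian $\Delta h_V$ is the sum of the principal radii, so it is at least $(m-1)\varrho^{1/(m-1)}$. It remains to note that $\psi^V(\sigma)=h_V(-\sigma)$ and that $\varrho$ is even. ∎

**Step 3.** Let $P_1,P_2,\dots$ be all $\mathbb R^m$-valued polynomials with rational coefficients. Consider the compact sets

$$G_j=\{\omega_0(t)+P_i(t):\ i\le j,\ t\in[0,T]\}\cap\{|\sigma|\ge1/j\}.$$

The radial projection $E_j$ of $G_j$ onto $\mathbb S$ has Hausdorff dimension at most $1/\beta<m-1$, so it is a null set. Put

$$\mathcal O_j=\{U\in\mathcal K:\ \Delta\psi^U_r>j\text{ on }G_j\text{ for some }r\in(0,1/j)\}.$$

This set is open. To see that it is dense, take $U\in\mathcal K$, and take $V$ from Lemma 3.2 with $E=E_j$. The set $U'=U+N^{-1/2}V$ is within distance $C_mN^{-1/2}$ of $U$, and $\Delta\psi_r^{U'}\ge N^{-1/2}\Delta\psi_r^V$. As $r\to0$, the right side converges uniformly on $G_j$ to a function that is at least $N^{1/2}/|\sigma|$. So $U'\in\mathcal O_j$ for large $N$.

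Most elements of $\mathcal K$ are strictly convex bodies [13]. Hence most $U$ are strictly convex bodies that lie in every $\mathcal O_j$. Suppose that for such a $U$ some problem as in the theorem is Sbi-MR at an extremal. Take $I,\varepsilon,K$ from Lemma 3.1.

The function $\hat\sigma-\omega_0$ is Lipschitz. It therefore coincides with a $C^1$ function $\tilde\phi$ on a set $I_0\subset I$ of positive measure [8, Section 6.6]. Choose $i$ so that $\phi=P_i-\tilde\phi$ satisfies

$$\|\phi\|_{1,\infty}\le\min\{\varepsilon,\ \tfrac12\min\nolimits_I|\hat\sigma|\}.$$

On $I_0$ we have $\hat\sigma+\phi=\omega_0+P_i$, and these values lie in $G_j$ for all large $j$. Now (3.1) gives $j\operatorname{meas}I_0\le K$ for all large $j$, a contradiction. This proves Theorem 2.1. ∎

## 4. Proof of Theorem 2.2

For $\phi\in W^{1,\infty}$ and $k\ge0$ define

$$L_k^\phi(t)=\int_0^tD^2\psi_{2^{-k}}\big(\omega(t')+\phi(t')\big)\,dt'.$$

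*Assumption (R).* The functions $L_k^\phi(t)$ converge to a limit $L^\phi(t)$, uniformly in $t\in[0,T]$ and in $\phi$ from any bounded subset of $W^{1,\infty}$.

This is a condition on the pair $(U,\omega)$ alone. Steps 1–3 show that it holds almost surely, and Steps 4–7 derive regularity from it.

**Step 1.** For a nonnegative Radon measure $\mu$ on $\mathbb R^m$, put $\Theta_\mu(\sigma,r)=r^{-m}\mu(\mathbf B(\sigma;r))$. We say that $\mu$ has *type $d$* if

$$\Theta_\mu(\sigma',r)\le C(R/r)^d\,\Theta_\mu(\sigma,16R)\qquad\text{for }0<r\le R,\ |\sigma-\sigma'|\le2R. \tag{4.1}$$

Let $\operatorname{osc}(\sigma,r)$ be the diameter of $\partial\psi(\mathbf B(\sigma;r))$. For $m\ge2$ and $e\in\mathbb S$, let $\mu_e$ be the measure $\tau^{m-2}d\tau$ on the ray $\{\tau e:\tau\ge0\}$.

**Lemma 4.1.** *With constants depending only on $m$,*

$$\operatorname{osc}(\sigma,r)\le Cr\,\Delta\psi_{4r}(\sigma), \tag{4.2}$$

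*the measure $\Delta\psi$ has type $1$, and every $\mu_e$ has type $m-1$.*

*Proof.* Take $v_0\in\partial\psi(\sigma)$ and put $\varphi(\zeta)=\psi(\sigma+\zeta)-\psi(\sigma)-\langle v_0,\zeta\rangle$. By convexity, $\langle\nabla\varphi(\zeta),\zeta\rangle\ge\varphi(\zeta)\ge0$ almost everywhere.

Let $v\in\partial\varphi(\zeta')$ with $|\zeta'|\le r$. Then $\varphi(\zeta)\ge\langle v,\zeta\rangle-r|v|$. In particular, $\varphi\ge r|v|$ on the cap $\{|\zeta|\le4r,\ \langle v,\zeta\rangle\ge2r|v|\}$. Write $\nabla\eta(\zeta)=-\tilde\eta(\zeta)\zeta$, where $\tilde\eta\geq 0$ is radial and positive in the open unit ball. Integration by parts gives

$$\Delta\psi_{4r}(\sigma)=(4r)^{-m-2}\int\tilde\eta\Big(\frac{\zeta}{4r}\Big)\langle\nabla\varphi(\zeta),\zeta\rangle\,d\zeta\ge c|v|/r.$$

This proves (4.2).

Let $\mu=\Delta\psi$. From $\Delta\psi_r=\mu*\eta_r$ and one integration by parts,

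$$c\,\Theta_\mu(\sigma,r/2)\le\Delta\psi_r(\sigma)\le C\min\{\Theta_\mu(\sigma,r),\ \operatorname{osc}(\sigma,r)/r\}. \tag{4.3}$$

In the situation of (4.1) we obtain

$$\Theta_\mu(\sigma',r)\le \frac Cr\operatorname{osc}(\sigma',2r)\le \frac Cr\operatorname{osc}(\sigma,4R)\le C\frac Rr\,\Theta_\mu(\sigma,16R).$$

Finally, suppose that $\mathbf B(\sigma';r)$ contains a point $\tau_0e$ of the ray. Its $\mu_e$-measure is then at most $2r(\tau_0+2r)^{m-2}$. The segment $[\tau_0+2R,\tau_0+3R]e$ lies in $\mathbf B(\sigma;6R)$ and has measure at least $R(\tau_0+2R)^{m-2}$. This gives (4.1) with $d=m-1$. ∎

**Step 2.** We treat the two parts of the theorem together. In case (a), let $d=1$ and $\mathcal K_0=\{U\}$. In case (b), let $d=m-1$ and $\mathcal K_0=\{U\in\mathcal K:U\subset\mathbf B(0;1)\}$. Assume that

$$0<\beta<\gamma<1/d,\qquad 2d(\gamma-\beta)<(1-\gamma)\delta,\qquad\text{where }\delta:=1-\gamma d. \tag{4.4}$$

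Given either $\beta<1/d$ or $\gamma<1/d$, we can satisfy (4.4) by choosing the other number close to it.

Fix $\omega_0\in C^\beta$, let $W$ be a fractional Brownian motion with Hurst index $\gamma$, and put $\omega=\omega_0+W$. By the moving average representation [16], $W$ is adapted to a filtration $(\mathcal F_t)$ with the following property. For $t<t'$, the conditional law of $W(t')$ given $\mathcal F_t$ is Gaussian with covariance $c_\gamma^2(t'-t)^{2\gamma}\mathrm{Id}$. We write $\mathbb E_t$ for the conditional expectation.

The function $\eta_{1/2}-\eta$ is radial and has integral zero. Its Newtonian potential $\Phi$ is therefore smooth and supported in $\mathbf B(0;1)$. The matrix kernel $\chi=D^2\Phi$ has integral zero, and

$$D^2\psi_{r/2}-D^2\psi_r=(\Delta\psi)*\chi_r. \tag{4.5}$$

The next estimate is of John–Nirenberg type; compare [15].

**Lemma 4.2.** *Let $\nu$ be a finite nonnegative measure with $\nu(\mathbf B(\sigma;\tau))\le Q\tau^{m-d}$ for all $\sigma,\tau$. Let $I=[t_0,t_1]\subset[0,T]$ have length at most $\ell$, let $r\le\ell^\gamma$, and put $V(t)=\bar\sigma+\omega(t)-\omega(t_0)$ with $\bar\sigma\in\mathbb R^m$. Then for every integer $N\ge1$,*

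$$\Big\|\sup_{t\in I}\Big|\int_{t_0}^t(\nu*\chi_r)(V(t'))\,dt'\Big|\Big\|_{L^{2N}(\mathbb P)}\le C_NQ\,\ell^\delta(r/\ell^\gamma)^{\delta/2}.$$

*Proof.* Let $G$ be an entry of $\nu*\chi_r$, and let $\mathcal N_\tau$ be the centered Gaussian density with covariance $\tau^2\mathrm{Id}$. Summation over dyadic annuli gives $\nu*\mathcal N_\tau\le CQ\tau^{-d}$ and $|\nu*\nabla\mathcal N_\tau|\le CQ\tau^{-d-1}$. Since $\int\chi=0$ and $0<\delta<1$,

$$|G|*\mathcal N_\tau\le CQ\tau^{-d},\qquad |G*\mathcal N_\tau|\le CQ\tau^{-d}\min\{1,r/\tau\}\le CQ\tau^{-d}(r/\tau)^\delta.$$

Put $X(t)=\int_{t_0}^tG(V)$. Take $\tau=c_\gamma(t'-t)^\gamma$ and integrate in $t'$, using $\gamma(d+\delta)<1$. For $t\in I$ this gives

$$\mathbb E_t\int_t^{t_1}|G(V)|\le K_1:=CQ\ell^\delta,\qquad \big|\mathbb E_t[X(t_1)-X(t)]\big|\le K_2:=K_1(r/\ell^\gamma)^\delta.$$

By successive conditioning, the first bound implies $\mathbb E(\int_I|G(V)|)^N\le N!\,K_1^N$.

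Let $\mathsf m$ be the $L^{2N}$ norm of $\sup_I|X|$. It is finite because $G$ is bounded. Taylor's formula gives

$$X(t_1)^{2N}=2N(2N-1)\int_IX(t)^{2N-2}\,G(V(t))\,[X(t_1)-X(t)]\,dt.$$

Conditioning on $\mathcal F_t$ under the integral and applying Hölder's inequality, we get

$$\mathbb EX(t_1)^{2N}\le C_NK_1K_2\,\mathsf m^{2N-2}.$$

Also $|X(t)-\mathbb E_tX(t_1)|\le K_2$. Doob's inequality, applied on a countable dense set of times, gives $\mathsf m\le2\|X(t_1)\|_{L^{2N}}+K_2$. Thus either $\mathsf m\le2K_2$ or $\mathsf m^2\le C_NK_1K_2$. Since $K_2\le K_1$, both alternatives give the claim. ∎

**Step 3.** Let $\mathcal R$ be the set of continuous tilts for which (R) holds, with convergence uniform also in $U\in\mathcal K_0$. It is a Borel set in the uniform topology, because the suprema in the Cauchy criterion are lower semicontinuous in $\omega$. It is invariant under addition of Lipschitz functions.

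**Proposition 4.3.** *Under (4.4), $\omega_0+W\in\mathcal R$ almost surely.*

*Proof.* By (4.4), we can choose $\theta\in(\gamma,1)$, $\beta'\in(0,\beta)$ and $\varepsilon\in(0,1-\theta]$ such that

$$(\theta-\gamma)\delta/2-d(\gamma-\beta')\ge2\varepsilon.$$

For large $k$ put

$$r=2^{-k},\qquad \ell=r^{1/\theta},\qquad R=\ell^{\beta'},\qquad\text{so that }\ \ell\ll r\ll\ell^\gamma\ll R.$$

Split $[0,T]$ into intervals $I$ with lengths in $[\ell/2,\ell]$. In case (a), let $\mathcal M_k=\{\Delta\psi\}$. In case (b), let $\mathcal M_k$ consist of the measures $\mu_e$ with $e$ in an $r^{m+2}$-net of $\mathbb S$ of minimal cardinality.

*An estimate on a finite grid.* Take an interval $I=[t_0,t_1]$ of the partition, a point $\bar\sigma\in\ell\mathbb Z^m\cap\mathbf B(0;k)$ and a measure $\mu\in\mathcal M_k$. Let $\nu$ be the restriction of $\mu$ to $\mathbf B(\bar\sigma;R)$. It satisfies the hypothesis of Lemma 4.2 with $Q=CR^d\Theta_\mu(\bar\sigma,16R)$. For $\tau\le R$ this follows from (4.1), and for $\tau>R$ from the bound on the total mass.

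The bound in Lemma 4.2 is then at most $C_N\ell^{1+2\varepsilon}\Theta_\mu(\bar\sigma,16R)$. Hence

$$\sup_{t\in I}\Big|\int_{t_0}^t(\nu*\chi_r)(V)\Big|\le\ell^{1+\varepsilon}\,\Theta_\mu(\bar\sigma,16R) \tag{4.6}$$

fails with probability at most $C_N\ell^{2N\varepsilon}$. The number of triples $(I,\bar\sigma,\mu)$ is bounded by a fixed power of $1/\ell$. Take $N$ large. By the Borel–Cantelli lemma, almost surely (4.6) holds for all large $k$ and all triples. Fix such a path, with $\omega\in C^\beta$.

*Passage to arbitrary $\phi$.* Fix $\Lambda>0$, and let $\sigma=\omega+\phi$ with $\|\phi\|_{1,\infty}\le\Lambda$. Below, the constants and the lower bound on $k$ may depend on $\omega$ and $\Lambda$, but not on $\phi$ or on $U\in\mathcal K_0$.

For each $I$ choose a grid point $\bar\sigma$ within distance $\sqrt m\,\ell$ of $\sigma(t_0)$. For large $k$ we have on $I$

$$|V-\sigma|\le(\sqrt m+\Lambda)\ell\le r,\qquad |V-\bar\sigma|+r\le R.$$

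Consequently $(\nu*\chi_r)(V)=(\mu*\chi_r)(V)$ on $I$. Moreover, for $t\in I$,

$$\Theta_\mu(\bar\sigma,16R)\le C\Theta_\mu(\sigma(t),17R),$$

$$|(\mu*\chi_r)(V(t))-(\mu*\chi_r)(\sigma(t))|\le C(\ell/r)\,\Theta_\mu(\sigma(t),2r).$$

Since $\ell/r\le\ell^\varepsilon$, summation of (4.6) over the intervals gives, for $\mu\in\mathcal M_k$,

$$\sup_t\Big|\int_0^t(\mu*\chi_r)(\sigma)\Big|\le C\ell^\varepsilon\int_0^T\big[\Theta_\mu(\sigma,2r)+\Theta_\mu(\sigma,17R)\big]dt.$$

*Passage to arbitrary $U\in\mathcal K_0$.* We claim that for $\mu=\Delta\psi^U$,

$$\sup_t\Big|\int_0^t(\mu*\chi_r)(\sigma)\Big|\le Cr+C\ell^\varepsilon\int_0^T\big[\Theta_\mu(\sigma,3r)+\Theta_\mu(\sigma,18R)\big]dt. \tag{4.7}$$

In case (a) this is already proved. In case (b), take $e\in\mathbb S$ and a net point $e'$ with $|e-e'|\le r^{m+2}$. On the bounded set containing all curves $\sigma$, and for large $k$,

$$|\mu_e*\chi_r-\mu_{e'}*\chi_r|\le Cr,\qquad \mu_{e'}(\mathbf B(\cdot\,;\tau))\le\mu_e(\mathbf B(\cdot\,;\tau+r))\quad(\tau\le1).$$

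So (4.7) holds for every $\mu_e$. The measure $\Delta\psi^U$ is homogeneous of degree $m-1$ as a function of sets. Hence it equals $\int_{\mathbb S}\mu_e\,\mathcal A^U(de)$ for a nonnegative measure $\mathcal A^U$. By (4.3), the mass of $\mathcal A^U$ is bounded uniformly on $\mathcal K_0$. Integration in $e$ proves the claim.

*Induction on the scale.* Let $\mathsf a_k$ be the supremum of $\operatorname{tr}L_j^\phi(T)$ over $0\le j\le k$, $\|\phi\|_{1,\infty}\le\Lambda$ and $U\in\mathcal K_0$. Each $\mathsf a_k$ is finite. For $r\le\tau\le1/2$, inequality (4.3) with $2\tau\le2^{-j}<4\tau$ gives $\int_0^T\Theta_{\Delta\psi}(\sigma,\tau)\,dt\le C\mathsf a_k$. By (4.5) and (4.7),

$$\|L_{k+1}^\phi-L_k^\phi\|_\infty\le C2^{-\varepsilon k}(1+\mathsf a_k)$$

for all large $k$. Hence $1+\mathsf a_{k+1}\le(1+C2^{-\varepsilon k})(1+\mathsf a_k)$, and the sequence $\mathsf a_k$ is bounded. The displayed inequality now gives the required uniform convergence. ∎

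**Step 4.** In Steps 4–6 we assume (A1) and (R).

The function $L^\phi$ is continuous, and its increments are symmetric and positive semidefinite. On each bounded subset of $W^{1,\infty}$, the variations of $L_k^\phi$ and $L^\phi$ are uniformly bounded. On such a subset, $\phi\mapsto L^\phi$ is continuous for the uniform norms, being a uniform limit of continuous maps.

By (4.2), and since $\operatorname{osc}$ is bounded and increasing in $r$,

$$\int_0^T\operatorname{osc}(\omega+\phi,r)\,dt\le Kr\qquad\text{for all }r>0,$$

with $K$ uniform on bounded sets of $\phi$. Letting $r\to0$ shows that $\partial\psi(\omega(t)+\phi(t))$ is a single point for almost every $t$. By (2.2),

$$u[\phi]:=-\nabla\psi(\omega+\phi)$$

is the only solution of $0\in\omega+\phi+N_{\mathcal U}(u)$. Moreover,

$$\|u-u[\phi]\|_1\le Kr\quad\text{if}\quad -u(t)\in\operatorname{conv}\partial\psi\big(\mathbf B(\omega(t)+\phi(t);r)\big)\ \text{ a.e.} \tag{4.8}$$

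We use two standard facts about continuous integrators of bounded variation.

(S1) If the integrators converge uniformly with bounded variations, and the continuous integrands converge uniformly, then the indefinite Stieltjes integrals converge uniformly.

(S2) The equation $d\zeta=dA\,\zeta+db$, with a value $\zeta^0$ prescribed at $0$ or at $T$, has a unique continuous solution, and $\|\zeta\|_\infty\le(|\zeta^0|+2\|b\|_\infty)e^{\operatorname{Var}A}$.

The first follows by smooth approximation of the integrand and integration by parts, the second by Picard iteration. Together they show that $\zeta$ depends continuously on $(A,b)$ in the uniform norms, as long as the variations stay bounded.

Write the fundamental theorem of calculus for $\nabla\psi_{2^{-k}}$ between $\omega+\phi_0$ and $\omega+\phi_1$, and integrate in time. By (4.8) and (S1) we may let $k\to\infty$. This gives the identity of measures

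$$(u[\phi_1]-u[\phi_0])\,dt=-d\bar L\,(\phi_1-\phi_0),\qquad \bar L=\int_0^1L^{\phi_0+\tau(\phi_1-\phi_0)}d\tau. \tag{4.9}$$

**Step 5.** Let $\mathbb J(x,p)=(p,-x)$. For $q\in\mathbb R^n$ and $z=(\xi,\pi,\rho)\in\tilde Z$, consider the terminal value problem

$$\dot\lambda=\mathbb J\nabla_\lambda H(t,\lambda,u)+(-\xi,\pi),\qquad u=u[\Sigma(\cdot,\lambda)-\rho],\qquad\lambda(T)=(q,0). \tag{4.10}$$

**Lemma 4.4.** *Problem (4.10) has a unique solution $y(q,z)$. On bounded subsets of $\mathbb R^n\times\tilde Z$,*

$$\|y(q,z)-y(q',z')\|\le C\big(|q-q'|+\|z-z'\|_Z\big). \tag{4.11}$$

*The shooting map $S(q,z):=x(0)$ has a derivative in each direction $(\delta q,\delta\rho)\in\mathbb R^n\times W^{1,\infty}$, and this derivative is continuous in $(q,z)$. It equals $\delta x(0)$, where $\zeta=(\delta x,\delta p)$ solves*

$$d\zeta=\mathbb J\big[H_{\lambda\lambda}\,dt-\Sigma_\lambda^\top dL\,\Sigma_\lambda\big]\zeta+\mathbb J\Sigma_\lambda^\top dL\,\delta\rho,\qquad\zeta(T)=(\delta q,0). \tag{4.12}$$

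*Here the coefficients are evaluated along $y(q,z)$, and $L=L^{\Sigma(\cdot,\lambda)-\rho}$.*

*Proof.* Let $(q,z)$ range over a bounded set. By (A1), for any $u\in\mathcal U$ the differential equation in (4.10) has a solution bounded in $W^{1,\infty}$ independently of $u$. So $\phi=\Sigma(\cdot,\lambda)-\rho$ stays in a bounded subset of $W^{1,\infty}$, and Step 4 applies.

For existence, use the smooth feedback $u=-\nabla\psi_r(\omega+\Sigma(t,\lambda)-\rho)\in U$. As $r\to0$, the resulting solutions have a uniformly convergent subsequence. By (4.8), the controls converge in $L^1$ along it, and the limit solves (4.10).

Now take two solutions, indexed by $0$ and $1$, and put $\zeta=\lambda_1-\lambda_0$. Let $\bar H_{\lambda\lambda}$ and $\bar\Sigma_\lambda$ be the averages of $H_{\lambda\lambda}(t,\cdot,u_0(t))$ and $\Sigma_\lambda(t,\cdot)$ over the segment $[\lambda_0(t),\lambda_1(t)]$. By (4.9),

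$$\begin{aligned}d\zeta={}&\mathbb J\big[\bar H_{\lambda\lambda}\,dt-\Sigma_\lambda(t,\lambda_1)^\top d\bar L\,\bar\Sigma_\lambda\big]\zeta\\&+\mathbb J\Sigma_\lambda(t,\lambda_1)^\top d\bar L\,(\rho_1-\rho_0)+(\xi_0-\xi_1,\ \pi_1-\pi_0)\,dt.\end{aligned}$$

By (S2), $\|\zeta\|_\infty\le C(|q_1-q_0|+\|z_1-z_0\|_Z)$. Then (4.8) gives the same bound for $\|u_1-u_0\|_1$, and the differential equation gives it for $\|\dot\zeta\|_1$. This proves (4.11) and uniqueness.

Finally, divide the last equation by the increment of the parameter. By (4.11), (S1), (S2) and the continuity of $\phi\mapsto L^\phi$, the difference quotients converge to the solution of (4.12). The same facts show that this solution is continuous in $(q,z)$. ∎

**Step 6.** We show that *the problem is regular whenever $x^0$ is a regular value of the $C^1$ map $S_0=S(\cdot,0)$.*

The extremals are the triples $y(q,0)$ with $S_0(q)=x^0$. The growth condition in (A1) gives $|q|\le C(1+|S_0(q)|)$. So $S_0$ is proper, and there are finitely many extremals.

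Let $S_0(\hat q)=x^0$. Since $S$ and $S_q$ are continuous, the implicit function theorem gives a ball $O$ around $\hat q$ with the following properties, for all small $\|z\|_\sim$. The equation $S(q,z)=x^0$ has exactly one solution $q(z)\in O$, and $|S(q,z)-S(q',z)|\ge c|q-q'|$ on $O$.

By (4.11), it follows that $|q(z)-q(z')|\le C\|z-z'\|_Z$. Hence $y(q(z),z)$ satisfies condition (ii) of Definition 1.1. This triple belongs to $Y$ for small $\|z\|_\sim$, because $x,\dot x,p,\dot p$ are bounded by $M+C\|z\|_\sim$. Any solution of $z\in F(y)$ close to $y(\hat q,0)$ solves (4.10) with $q=x(T)\in O$, so it equals $y(q(z),z)$. This proves Sbi-MR.

To prove (2.1), let $y=(\lambda,u)\in Y$ and $z\in F(y)$, where $\rho$ is only bounded. Put $q=x(T)$ and $u'=u[\Sigma(\cdot,\lambda)]$. By (4.8), $\|u-u'\|_1\le K\|\rho\|_\infty$. Therefore $(\lambda,u')=y(q,z')$ for some $z'=(\xi',\pi',0)$ with $\|z'\|_\sim\le C$ and $\|z'\|_Z\le C\|z\|_Z$. By (4.11),

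$$\|y-y(q,0)\|+|S_0(q)-x^0|\le C\|z\|_Z.$$

The inverse function theorem and compactness give $\operatorname{dist}(q,S_0^{-1}(x^0))\le C|S_0(q)-x^0|$ for $|q|\le\bar M$. One more application of (4.11) yields (2.1).

**Step 7.** It remains to produce regular values.

In case (b), every $\omega\in\mathcal R$ satisfies (R) for all $U\in\mathcal K$, by scaling. The critical values of the proper $C^1$ map $S_0:\mathbb R^n\to\mathbb R^n$ form a closed set, which is null by Sard's theorem. So every $\omega\in\mathcal R$ has the property stated in (b).

In case (a), $x^0$ is fixed, and we vary the tilt. Write $S_0^\omega$ to show the dependence on $\omega\in\mathcal R$. Let $\mathcal P_N$ be the space of $\mathbb R^m$-valued polynomials of degree at most $N$ that vanish at $0$. By Lemma 4.4, applied with $\rho=P$, the map

$$\Psi_\omega(q,P)=S_0^{\omega-P}(q)$$

is of class $C^1$ on $\mathbb R^n\times\mathcal P_N$.

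*For each $q$, the derivative $\Psi'_\omega(q,0)$ is onto when $N$ is large.* Otherwise, some $v\ne0$ is orthogonal to its range for all $N$. Let $\zeta_0=(\delta x_0,\delta p_0)$ solve the equation in (4.12) with $\delta\rho=0$ and $\zeta_0(0)=(0,v)$. The bracket in (4.12) is symmetric, so every solution $\zeta$ of (4.12) satisfies

$$d\langle\mathbb J\zeta_0,\zeta\rangle=\langle dL\,\Sigma_\lambda\zeta_0,\delta\rho\rangle.$$

Integrating and using $\langle v,\delta x(0)\rangle=0$, we obtain

$$\langle\delta p_0(T),\delta q\rangle=\int_0^T\langle dL\,\Sigma_\lambda\zeta_0,P\rangle\qquad\text{for all }\delta q\in\mathbb R^n,\ P\in\textstyle\bigcup_N\mathcal P_N.$$

Thus $\delta p_0(T)=0$. The measure $dL\,\Sigma_\lambda\zeta_0$ has no atoms, so it vanishes by the Weierstrass theorem. Hence $\dot\zeta_0=\mathbb JH_{\lambda\lambda}\zeta_0$. The first component reads $\dot{\delta x}_0=f_x\delta x_0$, which gives $\delta x_0=0$. The second then reads $\dot{\delta p}_0=-f_x^\top\delta p_0$, which gives $v=0$, a contradiction.

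Let $\mathcal B_N$ be the set of $\omega\in\mathcal R$ for which there is $q$ such that $S_0^\omega(q)=x^0$, $\det (S_0^\omega)'(q)=0$, and $\Psi'_\omega(q,0)$ maps $\mathbb R^n\times\mathcal P_N$ onto $\mathbb R^n$. By Step 6, the problem is regular for $\omega\in\mathcal R\setminus\bigcup_N\mathcal B_N$.

The set $\mathcal B_N$ is Borel. Indeed, by uniqueness, $S_0^\omega(q)$ is the limit of its smoothed versions from Lemma 4.4, which are continuous in $\omega$. So $\Psi_\omega(q,0)$ and $\Psi'_\omega(q,0)$ are Borel in $\omega$ and continuous in $q$. The surjectivity condition is the union over $j$ of the compact conditions $|q|\le j$, $\det(\Psi'\Psi'^\top)\ge1/j$.

Fix $\omega\in\mathcal R$. The points $(q,P)$ at which $\Psi_\omega=x^0$ and $\Psi'_\omega$ is onto form a $C^1$ manifold of dimension $\dim\mathcal P_N$. The polynomials $P$ with $\omega-P\in\mathcal B_N$ are the critical values of its projection onto $\mathcal P_N$. By Sard's theorem they form a null set. By Proposition 4.3 and Fubini's theorem,

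$$\mathbb P(\omega_0+W-P\in\mathcal B_N)=0\qquad\text{for some }P\in\mathcal P_N.$$

The Cameron–Martin space of $W$ is the image of $L^2$ under fractional integration of order $\gamma+1/2$ [5]. It contains $\mathcal P_N$, because $t^{j-\gamma-1/2}\in L^2$ for $j\ge1$. So $W$ and $W-P$ have equivalent laws, and $\mathbb P(\omega_0+W\in\mathcal B_N)=0$.

In each case we have found a Borel set of tilts with the required property that contains $\omega_0+W$ almost surely, for every $\omega_0\in C^\beta$. The choice $\omega_0=0$ gives the statements about fractional Brownian paths. For prevalence, take $\beta''\in(\beta,\gamma)$ and condition the law of $W$ on a closed ball of $C^{\beta''}$ of positive probability. Such a ball is compact in $C^\beta$. This proves Theorem 2.2. ∎

## 5. Some special cases

**Example 1.** The restriction $m\ge3$ in Theorem 2.1 is needed: every planar $U\in\mathcal K$ admits a smooth problem with Sbi-MR. Take $n=1$, $f=0$, $w=0$, $\omega=0$ and $s(t)=(1,t)$. In the disturbed system, $x$ and $p$ are obtained by integrating $\xi$ and $\pi$. For small $\|\rho\|_{1,\infty}$ the control satisfies

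$$-u(t)\in\partial\psi(1,\vartheta_\rho(t)),\qquad \vartheta_\rho=\frac{t-\rho_2}{1-\rho_1}.$$

Here $\dot\vartheta_\rho\ge1/2$ and $\tau:=\|\vartheta_\rho-\vartheta_{\rho'}\|_\infty\le C\|\rho-\rho'\|_\infty$.

The map $\vartheta\mapsto\partial\psi(1,\vartheta)$ is single-valued outside a countable set. It runs monotonically along the boundary of $-U$, so its variation is at most the perimeter $\operatorname{per}U$. Thus $u$ is unique. Moreover, $|u(t)-u'(t)|$ is bounded by the variation of this map on $[\vartheta_\rho(t)-\tau,\vartheta_\rho(t)+\tau]$. Fubini's theorem gives $\|u-u'\|_1\le4\tau\operatorname{per}U$, which proves Sbi-MR.

**Example 2.** Let $\omega$ be a path of standard Brownian motion. For $m=2$, almost every path has the property in Theorem 2.2(b), and so serves all control sets.

For $m\ge4$, each fixed problem is still regular almost surely. But almost every path belongs to $C^{2/5}$, and $2/5>1/(m-1)$. By Theorem 2.1, for almost every path, most control sets admit no Sbi-MR extremal. So the exceptional set of tilts in Theorem 2.2(a) must depend on $U$.

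**Remark 5.1.** In [6], the symmetry of $H_{ux}B$ is used to keep the disturbed switching functions in a small $W^{1,\infty}$-ball around $\hat\sigma$. Without symmetry they still lie in a bounded ball. Assumption (R) covers balls of every radius, which is why Theorem 2.2 needs no symmetry.

## 6. An application: convergence of the Euler discretization

Let $h=T/N$ and $t_i=ih$. Consider the problem

$$\min\sum_{i=0}^{N-1}\int_{t_i}^{t_{i+1}}\big[g(t_i,x_i,u(t))+\langle\omega(t),u(t)\rangle\big]dt$$

subject to

$$x_{i+1}=x_i+\int_{t_i}^{t_{i+1}}f(t_i,x_i,u(t))\,dt,\qquad x_0=x^0. \tag{6.1}$$

If $u\in\mathcal U$ is required to be constant on each cell, this is the Euler scheme. If all $u\in\mathcal U$ are allowed, it is a variational discretization in the sense of [10]. The optimality system consists of (6.1) and

$$p_i=p_{i+1}+\int_{t_i}^{t_{i+1}}\nabla_xH(t_i,x_i,p_{i+1},u(t))\,dt,\qquad p_N=0, \tag{6.2}$$

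$$0\in\omega_h(t)+\Sigma(t_i,x_i,p_{i+1})+N_U(u(t))\qquad\text{for a.e. }t\in[t_i,t_{i+1}). \tag{6.3}$$

In the Euler scheme, $\omega_h$ is the cell average of $\omega$. In the variational scheme, $\omega_h=\omega$.

We embed a solution as $y_h=(x_h,p_h,u)$, where $x_h,p_h$ take the values $x_i,p_i$ at the nodes and

$$\dot x_h=f(t_i,x_i,u(t)),\qquad\dot p_h=-\nabla_xH(t_i,x_i,p_{i+1},u(t))\qquad\text{on }[t_i,t_{i+1}).$$

Unlike the estimate in [6, Section 5], the following one does not assume that the discrete solution is near an extremal.

**Theorem 6.1.** *Let (A1) hold, let $\omega\in C^\beta$, and let the problem be regular. Then there is $C$ such that, for all sufficiently small $h$, every solution of (6.1)–(6.3) satisfies*

$$\operatorname{dist}(y_h,F^{-1}(0))\le\begin{cases}Ch^\beta&\text{for the Euler scheme},\\ Ch&\text{for the variational scheme}.\end{cases}$$

*Proof.* By (A1) and the discrete Gronwall inequality, $x_h$ and $p_h$ are bounded in $W^{1,\infty}$, uniformly in $h$ and $u$. On the $i$-th cell, $(t,x_h(t),p_h(t))$ therefore differs from $(t_i,x_i,p_{i+1})$ by at most $Ch$. Hence $F(y_h)$ contains some $z=(\xi,\pi,\rho)$ with

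$$\|\xi\|_\infty+\|\pi\|_\infty\le Ch,\qquad\|\rho\|_\infty\le Ch+\|\omega-\omega_h\|_\infty.$$

The first bound and $\bar M>M$ also show that $y_h\in Y$ for small $h$. The last term is at most $Ch^\beta$ for the Euler scheme and is zero for the variational scheme. The claim follows from (2.1). ∎
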